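# POLYNOMIALLY MANY ROUNDS ARE NECESSARY FOR SHORTEST PATHS UNDER TRULY SUBQUADRATIC COMMUNICATION

Claude

*Autonomous unpublished manuscript*

**Abstract** Nakayama and Anazawa find shortest paths with O(n₀) applications of Dijkstra's method, where n₀ counts the vertices incident to negative edges. We ask how many applications are necessary, and prove a polynomial lower bound for algorithms that run Dijkstra's method only on the originally nonnegative edges. For every ε > 0 there is δ > 0 such that these algorithms need n₀^δ rounds of calls, even with n₀^{1−ε} calls per round, arbitrary potentials, randomization and unlimited computation. The bound follows from a theorem on communication. If the edges of an n-vertex acyclic digraph are divided between two players who exchange at most n^{2−ε} bits, then deciding whether one vertex is reachable from another takes n^δ rounds. Consequently, streaming algorithms with n^{2−ε} bits of memory need polynomially many passes for reachability, exact unweighted distances, negative cycle detection and bipartite perfect matching. To our knowledge, no superlogarithmic bound on the number of passes was known for these problems, even with nearly linear memory.

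**Keywords:** Combinatorial optimization, shortest path, Dijkstra's method, lower bound, communication complexity, graph streams

## 1. Introduction

We study how many times a shortest path algorithm has to return to its input. We first review the known algorithms, then state our results and their relation to earlier work, and finally fix some terminology.

Dijkstra-based algorithms for networks with negative edges are of two kinds. Those of the first kind run Dijkstra's method on the nonnegative edges and relax the negative edges between the runs. The hybrid algorithm of Dinitz and Itzhak [11] is an example. Those of the second kind use reduced lengths to move negative edges into the graph on which Dijkstra's method runs. Fujishige [14] and Nakayama and Anazawa [18] do this one star at a time. The latter need at most n₀ iterations, and at most n₀/2 when the negative edges form an undirected forest. Reduced lengths also underlie the nearly linear algorithm for integer lengths [8], Fineman's improvement on Bellman–Ford for real lengths [13], and the m^{1+o(1)} algorithm of Hair, Li, Li and Zhang [16] for m edges.

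Nakayama and Anazawa close by asking for acceleration through a better order of pivots. Behind this lies a more basic question: can well-chosen sources and potentials alone make the number of calls small, or is the transfer of negative edges essential? We show that it is essential.

A *restricted algorithm* is given the vertices and the negative edges with their lengths. It learns about the other edges through calls of two types, each available on the graph or on its reverse.

- **Dijkstra call.** The algorithm specifies initial labels in ℝ ∪ {∞}. It also specifies a rule that gives each originally nonnegative edge a new length in [0,∞], depending on its ends and its original length. It receives the labels and the forest found by Dijkstra's method on these edges.
- **Bellman–Ford call.** The algorithm specifies labels f. For each vertex w, it receives an edge (u,w) minimizing f(u) + l(u,w), where l is the length function. This is a (min,+) matrix–vector product with witnesses.

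Returned edges come with their original lengths, and ties are broken by a fixed order of the vertices. A *round* consists of calls chosen before any of them is answered. Computation between rounds is free.

**Theorem 1.1.** *For every ε > 0 there is δ > 0 such that the following holds for all large even n₀. A randomized restricted algorithm that makes at most n₀^{1−ε} calls per round, and finds the distance from s to t with probability at least 2/3, needs at least n₀^δ rounds. This holds even for acyclic networks with lengths in {0,−1} whose negative edges form a matching on n₀ vertices.*

The limit on the calls per round is nearly the weakest possible. A single round of n₀ + 1 calls suffices, one from s and one from each end of a negative edge. Theorem 1.1 does not apply to algorithms of the second kind, and it is not a bound on running time. Indeed, its networks are solved by one run of Dijkstra's method after a reweighting.

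The proof uses only the fact that the answer to a call is short. Our main result is the following more general statement.

**Theorem 1.2.** *For every ε > 0 there is δ > 0 such that the following holds for all large n. Alice and Bob hold the edges of a layered digraph with n vertices, and all edges between any two consecutive layers belong to the same player. A public-coin protocol that exchanges at most n^{2−ε} bits, and decides with probability at least 2/3 whether t is reachable from s, needs at least n^δ rounds.*

**Theorem 1.3.** *For every ε > 0 there is δ > 0 such that, for all large n, a randomized streaming algorithm with n^{2−ε} bits of memory and error at most 1/3 needs at least n^δ passes over an adversarially ordered stream for each of the following problems on n-vertex graphs:*

*(i) reachability from s to t in an acyclic digraph;*

*(ii) the exact distance from s to t in an unweighted undirected graph;*

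*(iii) detection of a negative cycle in a network with one negative edge;*

*(iv) existence of a perfect matching in a bipartite graph.*

The closest earlier results concern streams. Guruswami and Onak [15] proved that p passes require n^{1+Ω(1/p)}/p^{O(1)} memory for (i), (ii) and (iv). This gives Ω(log n/log log n) passes when the memory is nearly linear. Assadi and Raz [4] obtained almost quadratic memory bounds for two passes, and Chen, Kol, Paramonov, Saxena, Song and Yu [10] extended them to o(√(log n)) passes. Polynomial bounds on the number of passes were known for other problems, such as minimum s–t cut with very large capacities [1] and degeneracy [2].

On the algorithmic side, reachability can be decided in n^{1/2+o(1)} passes with nearly linear memory [3]. Distances can be found in about n^ε passes with about n^{2−ε} memory [12]. Thus Theorem 1.3 shows that the number of passes for (i) and (ii) with memory n^{2−ε} is n^{Θ(1)} for every fixed ε ∈ (0,1). Our exponent δ is small, and we have not optimized it.

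Several ingredients are borrowed. Placing a family of instances between two gadgets that secretly select one of them comes from [4, 5, 10]. Packing paths whose directions lie on a sphere goes back to Behrend [6] and Hesse [17]. Our three-fold recursion has the shape of Bennett's reversible computation [7]. We pass from queries to communication by the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi [9].

Two steps are new. First, we analyze a recursion in which the selecting gadgets and the selected instances are equally hard, so that each level multiplies the number of rounds by a constant. Second, we realize each level with only a constant-factor increase in the number of vertices. The usual product with a graph of unique paths costs a factor polynomial in the path length at every level. We avoid it by shearing the instances into one space of fixed dimension.

A *layered digraph* has its vertices divided into layers 0,…,L, and each edge goes from some layer i−1 to layer i. These edges form the i-th *gap*. The vertex s lies in layer 0 and t in layer L. The layers and the owners of the gaps are public. A round of a protocol is one message. A *parallel decision tree* queries a set of input positions in each round. Logarithms are binary, and ‖·‖ is the Euclidean norm.

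Section 2 introduces a lookup problem that needs many rounds. Section 3 expresses it as reachability in a small graph. Section 4 proves the three theorems.

## 2. A Problem of Nested Keys

### 2.1. A key tree

Let D ≥ 2 be a power of two, and identify [D] with {0,1}^{log D}.

**Definition 2.1.** The *key tree* of height k is the complete rooted tree in which every internal node has two *key children* and D *data children*. The data children are indexed by [D]. An input z assigns an element of [D] to each leaf, and this element is the *value* of the leaf.

The *key* of an internal node u is the value of its first key child. The data child indexed by the key is *selected*, and its value is the value val(u) of u. The input is *consistent* if the two key children of every internal node have equal values. For a consistent input, F_k(z) is the first bit of the value of the root. □

Let leaf(u) be the leaf reached from u by following selected children. Then val(u) = z(leaf(u)). The path from u to leaf(u) enters no key child, which gives the following.

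**Observation.** Changing z(leaf(u)) changes no key in the subtree of u. It therefore preserves leaf(u) and the consistency of that subtree. □

### 2.2. Lucky queries

Fix a deterministic parallel decision tree with r rounds and at most Q queries, each of which reads a whole leaf. Consider its run on a consistent input.

**Definition 2.2.** An internal node is *locked* in round i if, for each of its two key children c, leaf(c) was not queried before round i.

Let ω be a leaf in the subtree of u. A query to ω in round i is *useful for u* if every internal node w on the path from u to ω satisfies one of the following:

- (a) the path continues to the selected child of w;
- (b) the path continues to a key child of w, and w is locked in round i.

The *luck* of this query for u is the number of nodes of type (a) that are locked in round i. □

**Lemma 2.1.** *Let m ≥ 0 be an integer, and let z be a uniformly random consistent input. With probability at least 1 − Q/D^{m+1}, every query that is useful for the root has luck at most m.*

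*Proof.* Number the queries round by round, in a fixed order within each round. Let E be the set of consistent inputs on which the ν-th query is useful for the root and has luck greater than m. It suffices to construct an injection from E × [D]^{m+1} into the set of consistent inputs.

Let z ∈ E, and suppose that the ν-th query reads ω in round i. Consider the path from the root to ω. Let Y be the set of the m+1 highest nodes on it that are locked in round i and at which it continues to a data child. Given κ ∈ [D]^Y, define z^κ by visiting the internal nodes w of the path from the bottom upward and doing the following.

- If w ∈ Y, write κ_w into leaf(c) for both key children c of w.
- If the path continues from w to a key child, write the current value of that child into leaf(c), where c is the other key child.

Each write is made at leaf(c) for a child c off the path. By the Observation, the subtree of c stays consistent and leaf(c) does not move. The nodes on the path are consistent by construction, so z^κ is consistent.

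Every node at which we write is locked in round i on z. Hence no changed leaf was queried before round i. The runs on z and z^κ therefore agree before round i, and they have the same ν-th query ω.

If the path continues from w to a data child, both key children of w are off the path. Whether w is locked is thus the same in the two runs. It follows that z^κ determines ω and Y, and then κ, which lists the keys of the nodes in Y.

Finally, the keys of z on Y all point toward ω, because the query is useful. Applying the same writing procedure to z^κ with these keys restores z. Hence the map (z,κ) ↦ z^κ is injective. □

**Lemma 2.2.** *Let γ > 1, and let u be a node of height h. Suppose that leaf(u) is queried in round q. Let m₁,…,m_q be integers such that every query in round i ≤ q that is useful for u has luck at most m_i for u. Then*

γ^{m₁} + ⋯ + γ^{m_q} ≥ (2 − 1/γ)^h.

*Proof.* We use induction on h. If h = 0, the query to u is useful and has luck 0. Thus m_q ≥ 0, and the inequality holds.

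Let h ≥ 1 and put H = (2 − 1/γ)^{h−1}. Let τ be the first round in which leaf(c) is queried for a key child c of u, with τ = ∞ if there is none. Then u is locked exactly in the rounds i ≤ τ. Let S₁ be the sum of γ^{m_i} over i ≤ min(τ,q), and let S₂ be the sum of the remaining terms.

A query that is useful for the selected child of u is useful for u. Its luck for u is larger by one in the rounds i ≤ τ, and is the same afterward. The induction hypothesis for the selected child gives

S₁/γ + S₂ ≥ H.  (1)

If τ ≥ q, then S₂ = 0. In this case S₁ ≥ γH ≥ (2 − 1/γ)H, as required.

If τ < q, take a key child c for which leaf(c) is queried in round τ. Up to that round, a query that is useful for c is useful for u, with the same luck. The induction hypothesis for c gives S₁ ≥ H. Together with (1), this yields

S₁ + S₂ ≥ H + (1 − 1/γ)S₁ ≥ (2 − 1/γ)H. □

**Corollary 2.1.** *If γ > 1 and rγ^m < (2 − 1/γ)^k, then the decision tree computes F_k on a uniformly random consistent input with probability at most 1/2 + Q/D^{m+1}.*

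*Proof.* Apply Lemma 2.1, and then Lemma 2.2 with all m_i = m. They show that leaf(root) is queried with probability at most Q/D^{m+1}. Among the inputs on which it is not queried, flipping its first bit is an involution that preserves the run and changes F_k. The answer is correct on exactly half of these inputs. □

### 2.3. From queries to communication

Let f be a partial Boolean function of N bits. In the *lifted problem* with block length b, Alice holds α₁,…,α_N ∈ {0,1}^b and Bob holds β₁,…,β_N ∈ {0,1}^b. They must compute f(z), where z_i = ⟨α_i,β_i⟩ mod 2, under the promise that f(z) is defined.

We use the following consequence of the randomized lifting theorem of [9], which preserves the number of rounds.

**Theorem 2.1** ([9]). *There is a constant c₀ such that the following holds for all large N and b = ⌈c₀ log N⌉. Suppose that a public-coin protocol with r rounds and C ≥ 1 bits solves the lifted problem with error at most 1/3. Then a randomized parallel decision tree with at most r rounds and O(C) queries computes f with error at most 2/5.*

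For C ≤ N, the tree constructed in [9] has depth r and makes O(C/b + 1) queries. It samples the transcript of the protocol on a random preimage of z, within statistical distance (1 + C)2^{−Ω(b)}. For C > N, a tree can read all of z in one round.

We apply this to F_k with D fixed. Here N = (D+2)^k log D, so b = O(k).

**Theorem 2.2.** *For fixed D and θ ∈ (0,1), there is μ > 1 such that the following holds for all large k. Every protocol that solves the lifted problem of F_k with error at most 1/3 and O(D^{θk}) bits has at least μ^k rounds.*

*Proof.* Choose σ with θ < σ < 1. The function ln(2 − 1/γ) − σ ln γ vanishes at γ = 1 and has derivative 1 − σ > 0 there. We may therefore fix γ > 1 such that μ := (2 − 1/γ)/γ^σ > 1.

Suppose that a protocol has r < μ^k rounds. By Theorem 2.1 and averaging, some deterministic tree with at most r rounds and Q = O(D^{θk}) queries succeeds with probability at least 3/5 on a uniformly random consistent input. We may let each query read a whole leaf. With m = ⌊σk⌋, Corollary 2.1 bounds its probability of success by 1/2 + o(1). This is a contradiction. □

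## 3. An Approach That Uses Sheared Networks

We now turn the lifted problem into a reachability problem. The number of vertices must grow by a factor of only about √D per level of the key tree. The D data children will therefore have to share their vertices.

### 3.1. Networks with jumps

Fix an integer d ≥ 4 and a power of two Δ ≥ d. Put

P := {0,…,Δ−1}^d, P′ := {0,…,2Δ−1}^d, ρ := dΔ.

The squared norms of the elements of P take at most dΔ² values. Hence we can choose J ⊆ P with |J| = Δ^{d−3} whose elements all have the same norm. Let D := Δ^{2d−3}, and identify [D] with P × J. For a key (p,j), we call p its *offset* and j its *direction*.

Fix the block length b, and define

L_k := 5^k(2b log D + 2), v_k := (17ρ)^k, λ_k := (5ρ)^k.

**Definition 3.1.** Let A be a finite set. A *point* of order k is a tuple (i,x,y,c) consisting of

- a *layer* i ∈ {0,…,L_k},
- a *position* x ∈ ℤ^d,
- an *altitude* y ∈ ℤ, and
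- a *label* c ∈ A × [D] × {0,1}.

For a ∈ A, *port a* of layer i is the point (i,0,0,(a,0,0)). A *step* is an ordered pair of points in layers i−1 and i. Its *displacement* (ξ,η) is the change in (x,y).

A *network* of order k over A is a set of steps, called edges, with the following properties.

- (N1) Every edge satisfies ‖ξ‖ ≤ v_k and |η| ≤ λ_k v_k.
- (N2) Every end of an edge satisfies ‖x‖ ≤ v_k L_k and |y| ≤ λ_k v_k L_k.

A *jump* of order k is any step with

η ≥ λ_k(‖ξ‖ + v_k).

A *route* is a sequence of consecutive steps from the first layer to the last, each of which is an edge or a jump. □

Jumps are not edges of the graph. They describe the interference that a network must tolerate when other networks are laid over it. A jump may change the label arbitrarily, but it always gains altitude.

**Definition 3.2.** A network *implements* a relation R ⊆ A × A if the following two conditions hold.

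- (I1) For each (a,a′) ∈ R, there is a path of edges from port a of the first layer to port a′ of the last layer.
- (I2) Every route that starts at altitude ≥ 0 and ends at altitude ≤ 0 starts at a port a and ends at a port a′ with (a,a′) ∈ R. □

**Theorem 3.1.** *Let k ≥ 0, let A be a finite set, and let R_κ ⊆ A × A be given for each κ ∈ [D]. To each pair of inputs of the lifted problem of F_k, we can assign a network of order k over A with the following properties.*

*(i) Each gap has an owner, Alice or Bob, and its edges depend only on the owner's input. The owners do not depend on A, the relations or the inputs.*

*(ii) If the encoded input z is consistent, then the network implements R_κ, where κ is the value of the root.*

### 3.2. The construction

Gaps that depend on neither input are given to Alice.

**Order 0.** All edges have both ends at position 0 and altitude 0, so we describe only their labels. The first gap joins (a,0,0) to (a,0,0) for every a ∈ A.

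Next come two gaps for each of the log D bits of the single leaf and for each of the b coordinates encoding that bit. Let α and β be the players' bits at this coordinate.

- Alice's gap joins (a,κ,0) to (a,κ,α), for all a and κ.
- Bob's gap joins (a,κ,e) to (a,κ′,0), for all a, κ and e. Here κ′ is obtained by adding eβ modulo 2 to the relevant bit of κ.

The last gap joins (a,κ,0) to (a′,0,0) whenever (a,a′) ∈ R_κ.

The unique path from port a reaches the last gap with κ equal to the value of the leaf. A route from altitude ≥ 0 to altitude ≤ 0 cannot contain a jump, since no edge descends. Thus Theorem 3.1 holds for k = 0.

**Order k+1.** Write L, v, λ for the parameters of order k, and put

v′ := v_{k+1} = 17ρv, λ′ := λ_{k+1} = 5ρλ, W := 8vL.

The new network is the concatenation of five parts with L gaps each. Within each part we number the layers from 0 to L.

**(S1) Selector.** Take the network of order k over P′ × A for the first key child, with the relations

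R¹_{(p,j)} := { ((0,a),(p,a)) : a ∈ A }.

Rename its points by

(i, x, y, ((q,a),κ,e)) ↦ (i, 2Δx + q, y, (a,κ,e)).  (2)

This is a bijection onto the points with labels over A. It places port (q,a) at position q and altitude 0.

**(S2) Spreading.** For every (q,a) ∈ P′ × A, add a path, called *wire (q,a)*. In layer i it has position max(1,8vi)·q, altitude 0 and label (a,0,0). The wires are vertex-disjoint. Wire (q,a) leads from position q to position Wq.

**(S3) Bundle.** For each (p,j) ∈ P × J, take the network of order k over A for the data child (p,j), with the given relations R_κ. Map its points by

(i, x, y, c) ↦ (i, Wp + 8vi·j + x, y + 4λ⟨j,x⟩, c).  (3)

We call the image *copy (p,j)*. The bundle is the union of all D copies, which may share points. The ports of copy (p,j) lie at altitude 0. They have position Wp in the first layer and position W(p+j) in the last.

**(S4) Gathering.** This is the mirror image of (S2). Wire (q,a) leads from position Wq to position q.

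**(S5) Deselector.** Take the network of order k over P′ × A for the second key child, with the relations

R²_{(p,j)} := { ((p+j,a),(0,a)) : a ∈ A },

and rename its points by (2).

### 3.3. Proof of Theorem 3.1

We use induction on k. Property (i) is inherited, because all copies in the bundle have the same sequence of owners.

Elements of P have norm at most ρ, and elements of P′ have norm at most 2ρ. We obtain the following upper bounds for the new edges and their ends.

| Part | ‖ξ‖ | abs(η) | ‖x‖ | abs(y) |
|---|---|---|---|---|
| (S1), (S5) | 4ρv | λv | 4ρvL | λvL |
| (S2), (S4) | 16ρv | 0 | 16ρvL | 0 |
| (S3) | 9ρv | λ′v | 17ρvL | λ′vL |

Hence (N1) and (N2) hold for order k+1.

Suppose that z is consistent. Let (p,j) be the key of the root, and let R be the relation indexed by the value of the root. By induction, the selector implements R¹_{(p,j)} and the deselector implements R²_{(p,j)}, each in its own coordinates. Likewise, copy (p,j) implements R in its own coordinates.

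For (a,a′) ∈ R, we obtain a path by passing through the selector, wire (p,a), copy (p,j), wire (p+j,a′) and the deselector. This proves (I1).

For (I2), let Π be a route of order k+1 from altitude ≥ 0 to altitude ≤ 0. Let Π₁,…,Π₄ be its points on the four boundaries between the parts.

**Claim 3.1.** *There are a,a′ ∈ A such that Π starts at port a and ends at port a′. In (S2), it follows wire (p,a) for zero or more steps and afterward only jumps. In (S4), it makes zero or more jumps and afterward follows wire (p+j,a′).*

*Proof.* If a step has horizontal displacement ξ after the renaming (2), then it has horizontal displacement of norm at most ‖ξ‖ + √d before the renaming. Since v′ ≥ v + √d and λ′ ≥ λ, every jump of order k+1 is a jump of order k in the coordinates of the selector or the deselector. We may thus apply (I2) to these two parts, with the following results.

- Either Π₁ has positive altitude, or Π starts at a port a and Π₁ is the first point of wire (p,a).
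- Either Π₄ has negative altitude, or Π ends at a port a′ and Π₄ is the last point of wire (p+j,a′).

In particular, Π₁ has altitude ≥ 0 and Π₄ has altitude ≤ 0.

Suppose that Π₁ has positive altitude. All wires lie at altitude 0, so all L steps in (S2) are jumps. Then Π₂ has altitude greater than λ′v′L, which is above every edge of the bundle. The route can only continue to jump through (S3) and (S4). Hence Π₄ has positive altitude, a contradiction.

The same argument, read backward, shows that Π₄ cannot have negative altitude.

Finally, the wires are disjoint. After a jump from a wire, the route stays above all wires of (S2). Before a jump onto a wire, it is below all wires of (S4). This proves the claim. □

We next view (S2)–(S4) from a frame that moves with the selected copy. Define the *center* o of a layer as follows.

- In (S2), it is the position of wire (p,a).
- In layer i of (S3), it is Wp + 8vi·j.
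- In (S4), it is the position of wire (p+j,a′).

These definitions agree on the boundaries, and the center moves by at most 16ρv in one step. Introduce the coordinates

x̃ := x − o, ỹ := y − 4λ⟨j,x̃⟩.

On copy (p,j), they invert (3). The two wires of Claim 3.1 stay at (x̃,ỹ) = (0,0). Call a step *rising* if its displacement (ξ̃,η̃) in these coordinates satisfies

η̃ ≥ λ(‖ξ̃‖ + v).

Thus a rising step is a jump of order k from the viewpoint of copy (p,j).

**Claim 3.2.** *Every jump of order k+1 in (S2)–(S4) is rising. So is every edge of a copy (p′,j′) with j′ ≠ j.*

*Proof.* For a jump with displacement (ξ,η), we have ‖ξ̃‖ + v ≤ ‖ξ‖ + v′. Therefore

η̃ ≥ λ′(‖ξ‖ + v′) − 4λρ‖ξ̃‖ ≥ λρ(‖ξ̃‖ + v),

and the jump is rising.

Now consider an edge of copy (p′,j′) whose displacement before the map (3) is (ξ,η). Put g := ‖j′ − j‖ ≥ 1. Since ‖j′‖ = ‖j‖, we have ⟨j, j − j′⟩ = g²/2. It follows that

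ξ̃ = 8v(j′ − j) + ξ,

η̃ = η + 4λ⟨j′ − j, ξ⟩ + 16λvg².

By (N1), we have ‖ξ̃‖ + v ≤ 10vg, while

η̃ ≥ −λv − 4λvg + 16λvg² ≥ 11λvg.

Hence the edge is rising. □

**Claim 3.3.** *The route Π uses no edge of a copy (p′,j) with p′ ≠ p.*

*Proof.* Put Z := λvL. For p′ ∈ P, let B(p′) be the set of points in (S2)–(S4) satisfying

‖x̃ − W(p′ − p)‖ ≤ vL and |ỹ + 4λW⟨j, p′ − p⟩| ≤ Z.

By (N2) and (3), copy (p′,j) lies in B(p′). The two wires of Claim 3.1 lie in B(p). Points in different sets have x̃-coordinates at distance at least W − 2vL = 6vL.

By Claims 3.1 and 3.2, each step of Π between Π₁ and Π₄ is rising or has both ends in the same set B(p′).

List the points of this portion of Π that belong to some set B(p′). Divide the list into maximal runs belonging to the same set. From the first to the last point of a run, ỹ decreases by at most 2Z. Between two consecutive runs all steps are rising, so ỹ increases by at least λ·6vL = 6Z.

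If there are f + 1 ≥ 2 runs, the total change of ỹ is at least 6Zf − 2Z(f+1) > 0. This is impossible, because Π₁ and Π₄ both lie in B(p) and have ỹ = 0. Hence there is only one run, and it belongs to B(p). □

By Claims 3.2 and 3.3, the portion of Π in the bundle is a route of order k in the coordinates of copy (p,j). By Claims 3.1 and 3.2, we have ỹ ≥ 0 at Π₂, with equality only if Π follows wire (p,a) throughout (S2). Similarly, ỹ ≤ 0 at Π₃, with equality only if Π follows wire (p+j,a′) throughout (S4).

Condition (I2) for copy (p,j) says that Π₂ and Π₃ are ports of that copy and that they form a pair in R. Both equalities therefore hold, so these ports are a and a′. We conclude that (a,a′) ∈ R. This proves (I2) and the theorem. □

## 4. Lower Bounds for Shortest Paths

### 4.1. Proof of Theorem 1.2

We may assume that ε < 1. Choose d ≥ 4 so large that

θ := (2 − ε)(d + 3)/(2d − 3) < 1,

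and fix a power of two Δ ≥ 2(85d)^{d+3}. These choices fix D. For each k, take the block length b = O(k) of Section 2.3.

Apply Theorem 3.1 with A = {a}. Let R_κ = {(a,a)} if the first bit of κ is 1, and let R_κ be empty otherwise. Let s and t be the ports of the first and last layers. By (I1) and (I2), t is reachable from s if and only if F_k(z) = 1. Each player can construct his or her gaps without communication.

As vertices we take all points satisfying the bounds in (N2). Their number is at most

2D(L_k + 1)(2v_kL_k + 1)^d(2λ_kv_kL_k + 1) = O(L_k^{d+2} v_k^{d+1} λ_k).

The constants here depend only on d and Δ. Since

5^{d+2}(17ρ)^{d+1}·5ρ ≤ (85d)^{d+3}Δ^{d+2} ≤ Δ^{d+3}/2,

the number of vertices is O(k^{d+2}2^{−k}Δ^{(d+3)k}). It is at most Δ^{(d+3)k} for large k.

Given n, take the largest k with Δ^{(d+3)k} ≤ n, and add isolated vertices to reach exactly n. Then

n^{2−ε} = O(Δ^{(2−ε)(d+3)k}) = O(D^{θk}).

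A protocol as in Theorem 1.2 thus solves the lifted problem of F_k with O(D^{θk}) bits. By Theorem 2.2 it has at least μ^k rounds. Since k = Θ(log n), this is at least n^δ for some δ > 0 depending only on ε. □

### 4.2. Proof of Theorem 1.1

Take a graph of Theorem 1.2 with n = n₀/2 vertices. Replace every vertex u by two vertices u⁻ and u⁺, joined by an edge (u⁻,u⁺) of length −1. Replace every edge (u,w) by an edge (u⁺,w⁻) of length 0.

The resulting network is acyclic. Its negative edges form a public matching on n₀ vertices. The distance from s⁻ to t⁺ is finite if and only if t is reachable from s.

Nonnegative edges from different gaps have no common ends. Hence each player can compute the part of the answer to a call that concerns his or her edges, for either type of call and in either direction. This part is described by O(n) edges. Both players can compute the returned labels from these edges, so no real numbers have to be sent.

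Both players run the algorithm with common random bits. They simulate a round of n₀^{1−ε} calls by two messages with O(n^{2−ε} log n) bits in total.

Let δ₀ be the exponent of Theorem 1.2 for ε/2, and choose 0 < δ < min(δ₀, ε/2). An algorithm with fewer than n₀^δ rounds gives, for large n, a protocol with at most n^{2−ε/2} bits and fewer than n^{δ₀} rounds. This contradicts Theorem 1.2. □

### 4.3. Proof of Theorem 1.3

Let Alice's edges precede Bob's in the stream. An algorithm with r passes and n^{2−ε} bits of memory then gives a protocol with at most 2r messages, each consisting of a memory state. Choosing δ as in Section 4.2 proves (i).

The other parts follow by reductions from reachability in a layered digraph. The players can perform them without communication, and they at most double the number of vertices.

For (ii), ignore the directions of the edges. The distance from s to t equals L if and only if the layered digraph has a directed path from s to t.

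For (iii), give every edge length 0 and add an edge (t,s) of length −1. There is a negative cycle if and only if t is reachable from s.

For (iv), form a bipartite graph with vertices u⁺ for u ≠ t and u⁻ for u ≠ s. Join u⁺ to w⁻ for every edge (u,w), and join u⁺ to u⁻ for every u ∉ {s,t}. A path from s to t extends to a perfect matching by edges of the second type. Conversely, following the edges of a perfect matching from s⁺ traces a path from s to t. □

## 5. Conclusion

We proved that reachability, and hence the exact shortest path problem, needs polynomially many rounds when two players exchange at most n^{2−ε} bits. This gives polynomial lower bounds on the number of streaming passes with such memory. It also shows that no choice of sources, potentials or order of calls reduces the number of Dijkstra calls to n₀^{o(1)}, as long as the calls use only the originally nonnegative edges.

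Two questions remain. The first is the correct exponent, which for reachability with nearly linear memory lies between our δ and 1/2. The second is the optimal number of calls when, as in [14, 18], reweighted negative edges may be included in the graph given to Dijkstra's method.
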